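\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\Mix}{\operatorname{Mix}}

\begin{document}
\title{Federated Multi-Level Optimization\\ without the Curse of Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized stochastic multi-level optimization, $K$ networked agents minimize an objective defined through a chain of $M$ strongly convex problems. The known rates have an accuracy exponent that is independent of $M$, but their constants grow exponentially with $M$. We show that this growth stops when accuracy is measured by backward error, and we determine the optimal cost at every depth.

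Call a point $(\epsilon,\delta)$-stationary if it is exactly stationary after linear perturbations of total size $\delta$ in the inner objectives and $\epsilon$ in the outer objective. For condition numbers $\kappa_j$ and initial gap $\Delta$, let
\[
S=\sum_{j=1}^M\min\{\kappa_j\kappa_{j+1}\cdots\kappa_M,\ \Delta/\delta\}\le M\Delta/\delta .
\]
When sampling noise of variance $\sigma^2$ dominates, the optimal number of samples per agent is $\Theta(\sigma^2\Delta S^3/(K\epsilon^4))$. The optimal number of communication rounds over networks with spectral gap $1-\rho$ is $\widetilde\Theta(\Delta S/(\epsilon^2\sqrt{1-\rho}))$. One gossip algorithm attains both bounds, and the lower bounds hold for all randomized algorithms. Forbidding either perturbation makes the cost exponential in $M$. The algorithm also makes the true hypergradient small at polynomial cost whenever the chain is well conditioned at its approximate stationary points, however badly it behaves elsewhere.
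\end{abstract}

\section{Introduction}
Many learning and decision problems pass a decision through a sequence of optimization problems, each fed by the solution of the one before. Yang, Zhang and Wang~\cite{YZW23} formulated the version in which the data are spread over a network of $K$ agents. It is called decentralized stochastic multi-level optimization (DSMO):
\begin{equation}\label{prob}
\min_x F(x)=f(x,y_M^\star(x)),\qquad
y_j^\star(x)=\operatorname*{argmin}_{y_j}g_j(y_{j-1}^\star(x),y_j),\quad j=1,\dots,M.
\end{equation}
Here $y_0^\star(x)=x$, $f=\frac1K\sum_kf^k$ and $g_j=\frac1K\sum_kg_j^k$. Agent $k$ samples derivatives of its own functions and talks only to its neighbors. Each $g_j$ is strongly convex in $y_j$, with condition number $\kappa_j$.

The main bound of~\cite{YZW23} is that $\widetilde\cO(1/(K\epsilon^4))$ samples per agent give $\|\nabla F(x)\|\le\epsilon$, for any $M$. Only the exponent of $\epsilon$ is independent of $M$. The hidden constant contains powers of $\kappa_1\cdots\kappa_M$, and a similar product appears in every bound that we know for this problem. This leaves two questions.
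\begin{center}
\emph{(i) Can DSMO be solved at a cost polynomial in the number of levels?\\
(ii) How do the optimal sample and communication costs depend jointly\\ on the depth, the accuracy and the network?}
\end{center}

\subsection{Examples of deep hierarchies}
In the finite-horizon policy optimization example of~\cite{YZW23}, each level is one Bellman step, so $M$ is the horizon. In sequential model adaptation~\cite{WM26}, each level fits a new data set while staying close to the previous model, so $M$ is the number of stages. In such problems $M$ is part of the input size. With $\kappa_j=4$ and $M=50$, the product of the condition numbers exceeds $10^{30}$.

\subsection{Challenges with deep DSMO}
\textbf{Errors are amplified.}
An error in $g_1$ can move $y_M^\star$ by $\kappa_1\cdots\kappa_M$ times its size. As a result, no algorithm reaches $\|\nabla F(x)\|\le\epsilon$ at polynomial cost on all instances (Corollary~\ref{cor:exp}). Numerical analysis has a standard response to ill conditioning: ask for the exact solution of a nearby problem~\cite{Wil63}. This suits the stochastic setting, where each $g_j$ is known only up to sampling error anyway.

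\medskip\noindent
\textbf{Hypergradients are unavailable.}
A polynomial algorithm cannot rely on estimating $\nabla F$ or tracking $y_M^\star(x)$ along its path. It needs a measure of progress in which the errors of different levels add instead of multiplying. This must also hold for the consensus errors of the network.

\medskip\noindent
\textbf{Contributions.}
We answer both questions for the backward error of Definition~\ref{def:stat}.
\begin{enumerate}
\item We give a gossip algorithm whose cost is governed by $S$ (Theorem~\ref{thm:upper}). To our knowledge, this is the first guarantee for~\eqref{prob} that is polynomial in $M$ without a bound on the amplification along the chain.
\item We prove matching lower bounds on samples and rounds, at every depth and for all randomized algorithms (Theorem~\ref{thm:lower}).
\item We convert backward error into a bound on $\|\nabla F\|$, using the conditioning at the returned point only (Proposition~\ref{prop:cond}).
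\end{enumerate}
The table shows the optimal costs for $\kappa_j=\kappa$, $\Delta=1$ and $\delta=\epsilon$, when noise dominates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
Depth & Samples per agent & Communication rounds\\ \hline
$M\le\log_\kappa(1/\epsilon)$ & $\Theta\big(\sigma^2\kappa^{3M}/(K\epsilon^4)\big)$ & $\widetilde\Theta\big(\kappa^M/(\epsilon^2\sqrt{1-\rho})\big)$\\
$M\ge2\log_\kappa(1/\epsilon)$ & $\Theta\big(\sigma^2M^3/(K\epsilon^7)\big)$ & $\widetilde\Theta\big(M/(\epsilon^3\sqrt{1-\rho})\big)$
\end{tabular}
\end{center}

\section{Related Works}
The closest work is~\cite{YZW23}, which extends the decentralized bilevel method of~\cite{YZW22}. For the same chain, with one agent and exact gradients, Wang and Ma~\cite{WM26} obtain $\widetilde\cO(M^2\kappa^{2M+2}\epsilon^{-2})$ oracle calls at fixed depth. For explicit stochastic compositions, accuracy exponents independent of the depth are proved in~\cite{Rus21,BGN22,ZX21,Jiang26}. Their constants contain products of the Lipschitz constants of the levels. This includes the polynomial bound of Zhang and Xiao~\cite{ZX21}, as noted in~\cite{BGN22}. For deep neural networks, Soleymani et al.~\cite{Sol26} ask for stationarity notions that remain tractable when the Lipschitz constant explodes, and propose a probabilistic relaxation of Goldstein stationarity.

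Our algorithm combines several known ideas. Treating intermediate states as free variables is the principle of multiple shooting~\cite{BP84} and of auxiliary coordinates~\cite{CW14}. Trust-region steps on a linearized exact penalty are classical~\cite{Fle87}, and their evaluation complexity is studied in~\cite{CGT11}. Grapiglia and Yuan~\cite{GY21} use a feasible start and a lower bound on the objective to control infeasibility without a constraint qualification, as we do. Our tracking recursion adapts the linearized averaging of~\cite{Rus21,BGN22}. Approximate KKT points have been used for bilevel problems~\cite{LM24}. Existing methods for stochastic equality constraints, such as~\cite{AW24}, assume a regularity constant for the constraint Jacobian. For~\eqref{prob} that constant can be exponentially small in $M$.

Our lower bounds build on the chain functions of~\cite{CDHS20}, their stochastic versions in~\cite{ACD23}, and the splitting of a chain between distant agents~\cite{SBB17,LD21}. The new step is to embed many chains in one hierarchy so that their gradient norms add.

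\section{Preliminaries}
\textbf{Lifted variables.}
Write $z=(y_0,\dots,y_M)$ with $y_0=x$, and $f(z)=f(x,y_M)$. Let
\[
c_j(z)=\nabla_2g_j(y_{j-1},y_j),\qquad c=(c_1,\dots,c_M),
\]
and let $J(z)$ be the Jacobian of $c$. Its $j$-th block row is $J_jd=U_jd_{j-1}+V_jd_j$, where $U_j=(\nabla_{12}^2g_j)^\top$ and $V_j=\nabla_{22}^2g_j$. We also write $J_0d=\langle\nabla f(z),d\rangle$. A superscript $k$ denotes the same object for agent $k$. For block vectors, set
\[
\|v\|_1=\sum_j\|v_j\|,\qquad\|v\|_\infty=\max_j\|v_j\|,
\]
where $\|\cdot\|$ is the Euclidean or operator norm.

\medskip\noindent
\textbf{Backward error.}
Given $b=(b_1,\dots,b_M)$, replace each $g_j$ by $g_j-\langle b_j,y_j\rangle$. Let $z_b^\star(x)$ consist of $x$ and the resulting responses, and write $z^\star=z_0^\star$. Given $e=(e_0,\dots,e_M)$, define
\[
F_{b,e}(x)=f(z_b^\star(x))-\langle e,z_b^\star(x)\rangle .
\]
Thus $F_{0,0}=F$. Note that $e$ may act on the intermediate responses.

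\begin{definition}\label{def:stat}
A point $z=(x,y_1,\dots,y_M)$ is \emph{$(\epsilon,\delta)$-stationary} if $z=z_b^\star(x)$ and $\nabla F_{b,e}(x)=0$ for some $b,e$ with $\|b\|_1\le\delta$ and $\|e\|_1\le\epsilon$.
\end{definition}

We have $z=z_b^\star(x)$ exactly when $b=c(z)$. The derivative of $z_b^\star$ then has range $\ker J(z)$. Hence $\nabla F_{b,e}(x)=0$ exactly when $\nabla f(z)-e$ lies in the range of $J(z)^\top$. So the definition is equivalent to the KKT conditions
\begin{equation}\label{eq:kkt}
\|c(z)\|_1\le\delta,\qquad \cR(z,\lambda):=\|\nabla f(z)+J(z)^\top\lambda\|_1\le\epsilon\quad\text{for some }\lambda .
\end{equation}
They imply
\begin{equation}\label{eq:tangent}
|\langle\nabla f(z),d\rangle|\le\epsilon\|d\|_\infty\qquad\text{whenever }J(z)d=0 .
\end{equation}
In words, to first order no change of $x$ gains more than $\epsilon$ times the largest displacement it causes at any level. If $\|\nabla F(x)\|\le\epsilon$, then $z^\star(x)$ is $(\epsilon,0)$-stationary, with $e=(\nabla F(x),0,\dots,0)$.

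It matters that the perturbations are summed over the levels. For the identity chain $g_j=\frac12\|y_j-y_{j-1}\|^2$, we have $\min_\lambda\cR(z^\star(x),\lambda)=\|\nabla F(x)\|$ at every depth. The Euclidean residual would be $\|\nabla F(x)\|/\sqrt{M+1}$, which is small everywhere when $M$ is large.

\medskip
We use the model of~\cite{YZW23}, scaled so that the smoothness constants are at most one.

\begin{assumption}[Sampling Oracle]\label{as:so}
One call by agent $k$ at a point $z$ returns unbiased estimates of $\nabla_1f^k$ and $\nabla_2f^k$, and of $\nabla_2g_j^k$, $\nabla^2_{12}g_j^k$ and $\nabla_{22}^2g_j^k$ for every $j$. Each estimate has variance at most $\sigma^2$ in the Euclidean or Frobenius norm. Different calls use independent samples.
\end{assumption}

\begin{assumption}[Gossip Protocol]\label{as:W}
The matrix $W\in\R^{K\times K}$ is symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges of the network, and $\|W-\frac1K\mathbf1\mathbf1^\top\|^2=\rho\in(0,1)$.
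\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
For all $j$ and $k$:
\begin{enumerate}
\item[(i)] $\|\nabla_1f^k\|\le1$ and $\|\nabla_2f^k\|\le1$.
\item[(ii)] $g_j^k$ is twice continuously differentiable. The maps $\nabla_1f^k$, $\nabla_2f^k$, $\nabla_2g_j^k$, $\nabla_{12}^2g_j^k$ and $\nabla_{22}^2g_j^k$ are $1$-Lipschitz in each of their two arguments.
\item[(iii)] The average $g_j$ is $1/\kappa_j$-strongly convex in $y_j$, where $\kappa_j\ge4$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Start]\label{as:start}
Let $Q=10^4$. The agents know a point $z_0$ and numbers $\Delta\ge1$ and $\zeta\ge0$ such that
\[
\|c(z_0)\|_1\le\delta/Q,\qquad f(z_0)-\inf f\le\Delta,\qquad\max_{j,k}\|c_j^k(z_0)\|\le\zeta .
\]
\end{assumption}

There are two differences from~\cite{YZW23}. We bound only the variance of the inner gradients, since a strongly convex function cannot have bounded gradients on the whole space. We also add Assumption~\ref{as:start}, which requires $f$ to be bounded below, as a nonnegative loss is. A nearly feasible start comes from one forward pass of polynomial cost (Lemma~\ref{lem:forward}). If $f$ takes values in $[0,\Delta]$, the gap condition then holds automatically. The constant $\zeta$ enters only through a logarithm.

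Throughout, with the convention $\Delta/0=\infty$, we set
\begin{equation}\label{eq:S}
\ell_j=\min\{\kappa_j\cdots\kappa_M,\ \Delta/\delta\},\qquad S=\sum_{j=1}^M\ell_j .
\end{equation}
We call level $j$ \emph{saturated} if $\ell_j=\Delta/\delta$.

\section{Algorithm}
Agent $k$ keeps a copy $z^k$ of all the variables and an estimate $a_j^k$ of each residual $c_j$. It decreases a linearization of $f+\sum_j\Lambda_j\|c_j\|$, moving each level by at most $r$. The parameters are
\begin{equation}\label{eq:par}
\begin{gathered}
\Lambda_0=1,\qquad\Lambda_j=Q\ell_j,\qquad\bar S=\sum_{j=0}^M\Lambda_j,\qquad r=\frac{\epsilon}{Q\bar S},\\
T=\Big\lceil\frac{\Delta}{\bar Sr^2}\Big\rceil,\qquad B=1+\Big\lfloor\frac{\sigma^2}{Kr^2}\Big\rfloor,\qquad\theta=\frac{r}{10+\zeta+2Tr+2\sigma}.
\end{gathered}
\end{equation}
Averaging uses Chebyshev-accelerated gossip~\cite{SBB17}. Let $\mathsf T_R$ be the Chebyshev polynomial of degree $R=\lceil\log(2\sqrt K/\theta)/\sqrt{1-\rho}\,\rceil$, and set
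\[
P=\mathsf T_R(W/\sqrt\rho)/\mathsf T_R(1/\sqrt\rho),\qquad\Mix^k(v)=\sum_lP_{kl}v^l .
\]
The three-term recurrence computes $\Mix$ in $R$ gossip rounds.

\begin{algorithm}[ht]
\caption{Gossip-Based Multi-Level Optimization with Capped Penalties}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Parameters~\eqref{eq:par}; $z_0^k=z_0$ and $a_{j,0}^k=0$; a shared index $\hat t$, uniform on $\{0,\dots,T-1\}$.
\FOR{$t=0,\dots,T-1$, at all agents $k$ in parallel}
\STATE \textbf{Local sampling:} average $B$ calls at $z_t^k$ to get estimates $\tilde J_j^k$ of $J_j^k$ and $\tilde c_j^k$ of $c_j^k$.
\STATE \textbf{Derivative gossip:} $\hat J_j^k=\Mix^k(\tilde J_j)$ for $j=0,\dots,M$.
\STATE \textbf{Local step:} $d^k\in\operatorname*{argmin}_{\|d\|_\infty\le r}\big\{\hat J_0^kd+\sum_{j=1}^M\Lambda_j\|a_{j,t}^k+\hat J_j^kd\|\big\}$.
\STATE \textbf{Residual prediction:} $\hat a_j^k=a_{j,t}^k+\hat J_j^kd^k+r(\tilde c_j^k-a_{j,t}^k)$ for $j=1,\dots,M$.
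\STATE \textbf{State gossip:} $z_{t+1}^k=\Mix^k(z_t+d)$ and $a_{j,t+1}^k=\Mix^k(\hat a_j)$.
\ENDFOR
\ENSURE $z_{\hat t}^k$ at agent $k$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Key features.}
(1) All levels move at once, so an iteration needs two mixing steps at any depth.
(2) The method never forms a hypergradient or a product of Jacobians. Its local step is a convex program that needs no samples or messages.
(3) The weight of a level is proportional to its worst-case influence on $f$, capped at $\Delta/\delta$. A larger weight is unnecessary, because the total available decrease cannot pay for a violation of size $\delta$.
(4) As in~\cite{YZW23}, the messages contain Hessian estimates.

\section{Theoretical Guarantee}
All constants hidden in this section are absolute.

\subsection{Upper Bounds}
\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:so}--\ref{as:start} hold. Let $0<\epsilon\le1$ and $0<\delta\le1/8$ satisfy $M\epsilon\le S\delta$, which is true whenever $\epsilon\le\delta$. With probability at least $0.9$, the outputs of all agents in Algorithm~\ref{alg} are $(\epsilon,\delta)$-stationary. The numbers of oracle calls per agent and of communication rounds are, respectively,
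\[
\cO\Big(\frac{\sigma^2\Delta S^3}{K\epsilon^4}+\frac{\Delta S}{\epsilon^2}\Big)
\qquad\text{and}\qquad
\cO\Big(\frac{\Delta S}{\epsilon^2\sqrt{1-\rho}}\log\frac{KS\Delta(2+\sigma+\zeta)}{\epsilon}\Big).
\]
\end{theorem}

\noindent\textbf{Effect of depth:}
Since $S\le M\Delta/\delta$, the number of calls is at most cubic in $M$, whatever the condition numbers are. The number of rounds is at most linear in $M$, up to the logarithm.

\medskip\noindent\textbf{Linear speedup:}
The first term of the sample bound dominates when $K\le\sigma^2S^2/\epsilon^2$. Neither this range nor the sample bound depends on the topology or on the heterogeneity of the agents.

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
Bars denote averages over the agents. We follow the potential
\[
\Phi_t=f(\bar z_t)-\inf f+\sum_{j=1}^M\Lambda_j\|\bar a_{j,t}\|.
\]
It uses the tracked residuals, so noise in $\tilde c_j$ enters only after multiplication by $r$. Linearization, sampling and consensus each contribute an error $\cO(r^2)$ at each level. These errors add up to $\cO(\bar Sr^2)$ per step.

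By duality, the decrease predicted by the linear model is at least $r\cR(\bar z_t,\lambda)$ for some $\lambda$. Hence a random iterate has $\cR=\cO(\bar Sr)$. Feasibility has two sources. At saturated levels it follows from $\E\Phi_t=\cO(\Delta)$. At the other levels the weight exceeds twice the multiplier, so a large residual would predict a large decrease. Appendix~\ref{app:upper} gives the full proof.

\subsection{Lower Bounds}
We allow any randomized algorithm that is defined in all dimensions. The agents may call the oracle anywhere and send arbitrary messages to their neighbors in synchronous rounds. The output may depend on everything that any agent has seen.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. Let $M\ge1$, $\kappa_j\ge4$, $1\le\Delta\le\kappa_1\cdots\kappa_M$, $0\le\delta\le1/8$ and $0<\epsilon\le\epsilon_0$. Suppose an algorithm makes at most $N<\infty$ calls in total. Suppose it returns an $(\epsilon,\delta)$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:so}, \ref{as:reg} and~\ref{as:start} with $\zeta=1$.
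\begin{enumerate}
\item[(a)] On every network, $N/K=\Omega\big(\sigma^2\Delta S^3/(K\epsilon^4)\big)$.
\item[(b)] If the network has two sets of at least $K/4$ agents at graph distance $D\ge1$, then the algorithm needs $\Omega(D\Delta S/\epsilon^2)$ rounds, even when $\sigma=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Effect of the network:}
On a ring with weights $1/3$ and size divisible by four, opposite quarters have distance $D=\Theta(1/\sqrt{1-\rho})$. Replacing $W$ by $W\otimes\frac1l\mathbf1\mathbf1^\top$ multiplies the number of agents by $l$ and preserves $\rho$ and $D$. On these networks, part (b) matches Theorem~\ref{thm:upper} up to its logarithm. Part (a) matches it on every network, throughout the range of linear speedup.

\medskip
Neither perturbation in Definition~\ref{def:stat} can be dropped.

\begin{corollary}\label{cor:exp}
Consider the setting of Theorem~\ref{thm:lower}.
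\begin{enumerate}
\item[(a)] For $\delta=0$, both lower bounds hold with $S\ge\kappa_1\cdots\kappa_M$. The same bounds hold for the task of finding $x$ with $\|\nabla F(x)\|\le\epsilon$.
\item[(b)] Finding a point $z=z_b^\star(x)$ with $\|b\|_1\le1/8$ and $\|\nabla F_{b,0}(x)\|\le\epsilon$ needs $\Omega(4^M/\epsilon^2)$ calls, even when $\sigma=0$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:lower} proves both results. The hard instance gives each saturated level its own nonconvex problem. The later levels amplify the sum of the objectives of these problems.

\subsection{Consequences for the Unperturbed Problem}
Let $J_y(z)$ be the Jacobian of $c$ in $(y_1,\dots,y_M)$. The largest norm of a block of $J_y(z)^{-1}$ is
\[
G(z)=\max_{1\le i\le j\le M}\big\|V_j^{-1}U_j\cdots V_{i+1}^{-1}U_{i+1}V_i^{-1}\big\|\ge1 .
\]
This is the amplification that actually occurs at $z$.

\begin{proposition}\label{prop:cond}
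Suppose Assumption~\ref{as:reg} holds and $z$ is $(\epsilon,\delta)$-stationary with $\epsilon\le1$. Let $G\ge1$ satisfy $16MG^2\delta\le1$.
\begin{enumerate}
\item[(a)] Suppose $J(z)$ has a right inverse $X$ with $\|Xv\|_\infty\le G\|v\|_1$ for all $v$. Then there is an $x'$ such that $\|z^\star(x')-z\|_\infty\le2G\delta$ and $z^\star(x')$ is $(\epsilon+32MG^2\delta,\,0)$-stationary.
\item[(b)] If $G(z)\le G$, then (a) holds with $x'=x$, and $\|\nabla F(x)\|\le2G(\epsilon+32MG^2\delta)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{The usual criterion:}
Given $0<\epsilon'\le1$, run Algorithm~\ref{alg} with $\epsilon=\delta=\epsilon'/(66MG^3)$. If $G(z)\le G$ at all $(\epsilon,\delta)$-stationary points, then $\|\nabla F(x)\|\le\epsilon'$ with probability at least $0.9$. The number of calls is polynomial in $M$, $G$, $\Delta$, $\sigma$ and $1/\epsilon'$. Nothing is assumed about the amplification at the other points that the algorithm visits.

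\medskip\noindent\textbf{Expanding chains:}
Part (a) is a shadowing statement in the spirit of~\cite{HYG87}, and it can apply when hypergradients explode. Suppose each $U_j$ is invertible, with $\|U_j^{-1}\|\le G$ and $\|U_j^{-1}V_j\|\le1$. Solving $Jd=v$ backward from $d_M=0$ gives the required $X$. The output is then close to a stationary trajectory of the unperturbed chain.

\section{Conclusion}
We have determined the sample complexity of DSMO under backward error in the range of linear speedup, and its round complexity up to a logarithm. Both grow exponentially with the depth until the amplification reaches $\Delta/\delta$. Beyond that point, the samples grow cubically and the rounds linearly. The lower bounds use high-dimensional instances, and we have not optimized the constants or tested the algorithm numerically. We leave open the optimal number of rounds when the agents may exchange only vectors.

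\appendix
\section*{Appendix}
\subsection*{Outline}
\begin{itemize}
\item Section~\ref{app:tech}: technical lemmas and the proof of Proposition~\ref{prop:cond}.
\item Section~\ref{app:upper}: the proof of Theorem~\ref{thm:upper} and the forward pass.
\item Section~\ref{app:lower}: the proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exp}.
\end{itemize}

\section{Notation and Technical Lemmas}\label{app:tech}
\subsection{Lipschitz Properties, Multipliers and Gossip}
Each of $J_0,\dots,J_M$ acts on two blocks of $z$. For such a map $L$, let $|L|$ be the sum of the operator norms of its two blocks. Then $\|Ld\|\le|L|\,\|d\|_\infty$ and $\|L^\top v\|_1\le|L|\,\|v\|$. Assumption~\ref{as:reg} gives, for $0\le j\le M$,
\begin{equation}\label{eq:lip}
|J_j^k(z)|\le2,\qquad|J_j^k(z)-J_j^k(z')|\le4\|z-z'\|_\infty .
\end{equation}
The same bounds hold for the averages. So the first-order Taylor remainders of $f$ and $c_j$ along a step $d$ are at most $2\|d\|_\infty^2$, and
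\begin{equation}\label{eq:reslip}
\cR(z',\lambda)\le\cR(z,\lambda)+4(1+\|\lambda\|_1)\|z-z'\|_\infty .
\end{equation}

\begin{lemma}\label{lem:mult}
If $\cR(z,\lambda)\le1$, then $\|\lambda_j\|\le2\kappa_j\cdots\kappa_M$ for all $j$.
\end{lemma}
\begin{proof}
Let $e=\nabla f+J^\top\lambda$. Then $e_M=\nabla_2f+V_M\lambda_M$, and $e_j=V_j\lambda_j+U_{j+1}^\top\lambda_{j+1}$ for $1\le j<M$. Hence $\|\lambda_M\|\le\kappa_M(1+\|e_M\|)$ and $\|\lambda_j\|\le\kappa_j(\|\lambda_{j+1}\|+\|e_j\|)$. Backward induction gives $\|\lambda_j\|\le\kappa_j\cdots\kappa_M(1+\sum_{i\ge j}\|e_i\|)$.
\end{proof}

\begin{lemma}\label{lem:mix}
$\Mix$ preserves averages. For any norm and any reference vector $v'$,
\[
\|\Mix^k(v)-\bar v\|\le\theta\max_l\|v^l-v'\| .
\]
If the $v^l$ and $v'$ are random, then also $\E\|\Mix^k(v)-\bar v\|\le\theta\max_l\E\|v^l-v'\|$.
\end{lemma}
\begin{proof}
The matrix $P$ is symmetric and $P\mathbf1=\mathbf1$, so it preserves averages. With $s=\sqrt{1-\rho}$,
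\[
\mathsf T_R(1/\sqrt\rho)\ge\frac12\Big(\frac{1+s}{1-s}\Big)^{R/2}\ge\frac12e^{Rs}.
\]
Since $|\mathsf T_R|\le1$ on $[-1,1]$, we get $\|P-\frac1K\mathbf1\mathbf1^\top\|\le\theta/\sqrt K$. Thus $\sum_l|P_{kl}-1/K|\le\theta$. Both bounds follow from $\Mix^k(v)-\bar v=\sum_l(P_{kl}-1/K)(v^l-v')$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cond}}
(a) We use the Newton--Kantorovich argument. Consider the map $v\mapsto v-c(z+Xv)$ on the ball $\|v\|_1\le2\delta$. Its derivative is $(J(z)-J(z+Xv))X$. By~\eqref{eq:lip}, the norm of this derivative induced by $\|\cdot\|_1$ is at most $4M\cdot2G\delta\cdot G\le1/2$. The map moves the origin by at most $\delta$, so it is a contraction of the ball.

Its fixed point gives $z'=z+Xv$ with $c(z')=0$ and $\|z'-z\|_\infty\le2G\delta$. Thus $z'=z^\star(x')$, where $x'$ is the first block of $z'$.

Take $\lambda$ from~\eqref{eq:kkt} and let $e=\nabla f(z)+J(z)^\top\lambda$. Then $\lambda=X^\top(e-\nabla f(z))$, so $\|\lambda\|_\infty\le G(\epsilon+2)\le3G$. By~\eqref{eq:reslip},
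\[
\cR(z',\lambda)\le\epsilon+8(1+3MG)G\delta\le\epsilon+32MG^2\delta .
\]

(b) Take $Xv=(0,J_y(z)^{-1}v)$, so that $x'=x$. The derivative bound above shows that $J_y(z')J_y(z)^{-1}$ is within $1/2$ of the identity. Hence $\|J_y(z')^{-1}v\|_\infty\le2G\|v\|_1$. For a unit vector $u$, the derivative of $z^\star$ at $x$ along $u$ is
\[
d=\big(u,\ -J_y(z')^{-1}(U_1u,0,\dots,0)\big),
\]
with $U_1$ evaluated at $z'$. So $\|d\|_\infty\le2G$. Now apply~\eqref{eq:tangent} at $z'$ to $\langle\nabla F(x),u\rangle=\langle\nabla f(z'),d\rangle$.\qed

\section{Proof of the Upper Bounds}\label{app:upper}
We allow the initial copies to differ, provided that $\|z_0^k-\bar z_0\|_\infty\le r$ and that $\bar z_0$ satisfies Assumption~\ref{as:start}. The parameter choices and $M\epsilon\le S\delta$ give
\begin{equation}\label{eq:facts}
Mr\le\delta/Q^2,\qquad\Delta\le T\bar Sr^2\le2\Delta,\qquad\sum_{j=1}^M\Lambda_j\|c_j(\bar z_0)\|\le\Delta .
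\end{equation}
Within iteration $t$, the symbols $J_j$, $J$ and $c_j$ are evaluated at $\bar z_t$.

\subsection{Consensus and Estimation Errors}
\begin{lemma}\label{lem:err}
For all $t<T$ and all $j,k$,
\[
\|z_t^k-\bar z_t\|_\infty\le r,\qquad
\E|\hat J_j^k-J_j|\le7r,\qquad
\E\Big\|\frac1K\sum_l\tilde c_j^l-c_j\Big\|\le3r,\qquad
\E\|a_{j,t}^k-\bar a_{j,t}\|\le r^2 .
\]
\end{lemma}
\begin{proof}
The first bound follows by induction. Lemma~\ref{lem:mix} with reference $\bar z_t$ bounds the next deviation by $2r\theta\le r$.

For the second bound, the network average of the $\tilde J_j^l$ has conditional mean $\frac1K\sum_lJ_j^l(z_t^l)$. This is within $4r$ of $J_j$ by~\eqref{eq:lip}. Each of its two blocks has conditional variance at most $\sigma^2/(KB)\le r^2$, which adds $2r$. Mixing adds at most $\theta\max_l\E|\tilde J_j^l|\le\theta(2+2\sigma)\le r$. The third bound follows in the same way, with bias at most $2r$ and standard deviation at most $r$.

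The last bound holds at $t=0$. For the induction step, write
\[
\hat a_j^l-(1-r)\bar a_{j,t}=(1-r)(a_{j,t}^l-\bar a_{j,t})+\hat J_j^ld^l+r\tilde c_j^l .
\]
Since $\|z_t^l-\bar z_0\|_\infty\le Tr$, the expected norm of the right side is at most
\[
r^2+(2+7r)r+r(\zeta+2Tr+\sigma)\le r^2/\theta .
\]
Lemma~\ref{lem:mix} with reference $(1-r)\bar a_{j,t}$ completes the induction.
\end{proof}

Let $E_{j,t}=\bar a_{j,t}-c_j(\bar z_t)$ be the tracking error. Since mixing preserves averages,
\begin{equation}\label{eq:mean}
\bar z_{t+1}=\bar z_t+\bar d,\qquad\bar a_{j,t+1}=\bar a_{j,t}+J_j\bar d-rE_{j,t}+\nu_{j,t},
\end{equation}
where
\[
\nu_{j,t}=\frac1K\sum_k(\hat J_j^k-J_j)d^k+r\Big(\frac1K\sum_k\tilde c_j^k-c_j\Big).
\]
Lemma~\ref{lem:err} gives $\E\|\nu_{j,t}\|\le10r^2$. This uses only $\|d^k\|_\infty\le r$, so the dependence of $d^k$ on the samples causes no difficulty. Adding the Taylor remainder of $c_j$ gives $\E\|E_{j,t+1}\|\le(1-r)\E\|E_{j,t}\|+12r^2$. Therefore
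\begin{equation}\label{eq:track}
\E\|E_{j,t}\|\le(1-r)^t\|c_j(\bar z_0)\|+12r .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Predicted decrease.}
Define the convex model and its decrease by
\[
\cM_t(d)=J_0d+\sum_{j=1}^M\Lambda_j\|\bar a_{j,t}+J_jd\|,\qquad
\Pi_t=\cM_t(0)-\min_{\|d\|_\infty\le r}\cM_t(d).
\]
Write each weighted norm as a maximum over $\|\lambda_j\|\le\Lambda_j$. The minimax theorem gives
\[
\min_{\|d\|_\infty\le r}\cM_t(d)=\max_{\|\lambda_j\|\le\Lambda_j}\big\{\langle\lambda,\bar a_t\rangle-r\cR(\bar z_t,\lambda)\big\}.
\]
For a maximizer $\lambda_t$ we obtain
\begin{equation}\label{eq:dual}
\Pi_t\ge r\cR(\bar z_t,\lambda_t)+\sum_{j=1}^M(\Lambda_j-\|\lambda_{j,t}\|)\,\|\bar a_{j,t}\|,
\end{equation}
and every term on the right is nonnegative.

\medskip\noindent\textbf{Actual decrease.}
On $\|d\|_\infty\le r$, the objective minimized by agent $k$ differs from $\cM_t$ by at most
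\[
\mathcal E^k=r\sum_{j=0}^M\Lambda_j|\hat J_j^k-J_j|+\sum_{j=1}^M\Lambda_j\|a_{j,t}^k-\bar a_{j,t}\| .
\]
Thus $\cM_t(d^k)\le\cM_t(0)-\Pi_t+2\mathcal E^k$. Lemma~\ref{lem:err} gives $\E\mathcal E^k\le8\bar Sr^2$. The steps $d^k$ may differ between agents, but convexity gives
\[
\E\cM_t(\bar d)\le\E[\cM_t(0)-\Pi_t]+16\bar Sr^2 .
\]
By~\eqref{eq:mean} and the Taylor bound for $f$,
\[
\Phi_{t+1}\le\Phi_t+\cM_t(\bar d)-\cM_t(0)+2r^2+\sum_{j=1}^M\Lambda_j\big(r\|E_{j,t}\|+\|\nu_{j,t}\|\big).
\]
Taking expectations and using~\eqref{eq:facts} and~\eqref{eq:track}, we get
\[
\E\Phi_{t+1}\le\E\Phi_t-\E\Pi_t+38\bar Sr^2+r(1-r)^t\Delta .
\]
Since $\Phi_0\le\Delta$, summation gives $\E\Phi_t+\sum_{s<t}\E\Pi_s\le78\Delta$ for every $t\le T$. All these quantities are nonnegative. With~\eqref{eq:facts} and~\eqref{eq:track}, it follows that
\[
\E\Phi_{\hat t}\le78\Delta,\qquad\E\Pi_{\hat t}\le78\bar Sr^2=\frac{78\epsilon r}{Q},\qquad\E\|E_{\hat t}\|_1\le\frac{2\delta}{Q}.
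\]
By Markov's inequality, with probability at least $0.9$ none of the three variables exceeds $30$ times its bound. We work on this event.

\medskip\noindent\textbf{Stationarity and feasibility.}
By~\eqref{eq:dual}, $\cR(\bar z_{\hat t},\lambda_{\hat t})\le\epsilon/4$. Lemma~\ref{lem:mult} then gives $\|\lambda_{j,\hat t}\|\le\Lambda_j/2$ at every unsaturated level. Since $\Lambda_j/2\ge1$, inequality~\eqref{eq:dual} shows that these levels contribute at most $\Pi_{\hat t}\le r$ to $\|\bar a_{\hat t}\|_1$. The saturated levels contribute at most $\delta\Phi_{\hat t}/(Q\Delta)\le0.234\delta$. Hence
\[
\|c(\bar z_{\hat t})\|_1\le r+0.234\delta+0.006\delta\le\delta/4 .
\]
Moving from $\bar z_{\hat t}$ to $z_{\hat t}^k$ increases $\|c\|_1$ by at most $2Mr\le2\delta/Q^2$. By~\eqref{eq:reslip}, it increases $\cR$ by at most $4\bar Sr=4\epsilon/Q$. So every $z_{\hat t}^k$ satisfies~\eqref{eq:kkt}.

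Each agent makes $TB$ calls, and there are $2TR$ rounds. Substituting~\eqref{eq:par} gives the stated bounds.\qed

\subsection{The Forward Pass}
\begin{lemma}\label{lem:forward}
Let $\kappa=\max_j\kappa_j$ and $\zeta_0\ge\max_{j,k}\|c_j^k(0)\|$. Set
\[
Y=(1+\zeta_0)(4\kappa)^M,\qquad\nu=\frac{\delta}{120QM\kappa},\qquad n_0=\lceil\kappa\log(2Y/\nu)\rceil .
\]
Using $Mn_0$ batches of $1+\lfloor\sigma^2/(K\nu^2)\rfloor$ calls per agent, the agents can compute points $z_0^k$ such that, with probability at least $0.9$,
\[
\|c(\bar z_0)\|_1\le\delta/Q,\qquad\max_k\|z_0^k-\bar z_0\|_\infty\le r,\qquad\max_{j,k}\|c_j^k(\bar z_0)\|\le\zeta_0+60MY .
\]
They use $Mn_0+1$ mixing steps, each of $\cO(\log(K(\sigma+Y)/(\nu r))/\sqrt{1-\rho})$ rounds.
\end{lemma}

The number $Y$ enters these costs, and those of Theorem~\ref{thm:upper}, only through $\log Y$. So the total cost remains polynomial in $M$.

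\begin{proof}
Fix $x=0$. For $j=1,\dots,M$ in turn, start from $y_j^k=0$ and repeat $y_j^k\leftarrow\Mix^k(y_j-\tilde c_j)$ for $n_0$ steps. Use the mixing tolerance $\theta=\nu/(\sigma+3Y)$. We show by induction over the steps that $\E\|y_j^k-\bar y_j\|\le\nu$ and $\E\|\bar y_j\|\le Y$.

Given the first of these bounds, the average takes a gradient step of unit step size, with an error $\omega$ satisfying $\E\|\omega\|\le3\nu$. The new gradient is $(I-V)c_j-V\omega$, where $V$ is the Hessian averaged along the step. Since $I/\kappa\preceq V\preceq I$,
\[
\E\|c_j^{\rm new}\|\le(1-1/\kappa)\E\|c_j\|+3\nu .
\]
Suppose $Y_{j-1}$ bounds $\E\|\bar y_{j-1}\|$, with $Y_0=0$. Then $\E\|c_j\|$ starts at no more than $\zeta_0+Y_{j-1}$ and stays below $\zeta_0+Y_{j-1}+1$. Strong convexity gives
\[
\E\|\bar y_j\|\le Y_j:=\kappa(2\zeta_0+2Y_{j-1}+1)\le Y .
\]
Each input to $\Mix$ is within $3\nu+\zeta_0+2Y+\sigma\le\sigma+3Y$ of $\bar y_j$ in expectation. Lemma~\ref{lem:mix} now closes the induction.

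After $n_0$ steps, $\E\|c_j\|\le4\kappa\nu$, and later stages do not change $c_j$. Finish by mixing $z$ once with $\theta=r/(30KM)$. By Markov's inequality, each of the three claims fails with probability at most $1/30$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
\subsection{A Chain with Hidden Directions}
We need a globally Lipschitz variant of the constructions in~\cite{CDHS20,ACD23}. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $u_1,\dots,u_n$ be standard basis vectors of $\R^{\mathsf d}$. For $w=(w_1,\dots,w_n)\in(\R^{\mathsf d})^n$, set
\[
\psi_i=\sqrt{1+\|w_i\|^2},\qquad\tau_i=\langle u_i,w_i\rangle/\psi_i,\qquad\chi_i=\chi(\tau_i),\qquad\chi_0=1 .
\]
For weights $\omega\in[0,4]^n$, define
\[
h^\omega(w)=16+\sum_{i=1}^n(\psi_i-1)-16\sum_{i=1}^n\omega_i\chi_{i-1}(1+\tau_i).
\]
We call the $i$-th term of the last sum \emph{link $i$}. We write $h$ when all weights equal one. The noise will be a multiple of
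\[
q(w)=-16\sum_{i=1}^n\chi_{i-1}\Theta_i(1+\tau_i),\qquad\Theta_i=\prod_{l=i}^n(1-\chi_l).
\]

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] $h(0)=0$, $h\ge-32n$, $\|\nabla h^\omega\|\le C_0\sqrt n$ and $\|\nabla^2h^\omega\|\le C_0$.
\item[(b)] If $\tau_n<1/2$, then $\|\nabla h(w)\|\ge1/2$.
\item[(c)] $|q|\le C_0$ and $\|\nabla q\|\le C_0$.
\item[(d)] Replace $\chi_l$ by zero for all $l>i$. The resulting formulas for $h$ and $q$ involve only $u_1,\dots,u_{i+1}$, and the formula for $h-q$ involves only $u_1,\dots,u_i$. The replacement changes nothing near a point where $\tau_l<1/4$ for all $l>i$.
\item[(e)] For fixed $w_i$ and a uniformly random basis vector $u_i$, we have $\Pr(\tau_i\ge1/4)\le16/\mathsf d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\hat w_i=w_i/\psi_i$. Then $\|\hat w_i\|<1$, $|\tau_i|<1$, $\nabla\psi_i=\hat w_i$ and $\nabla\tau_i=(u_i-\tau_i\hat w_i)/\psi_i$.

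(a) The first two claims are immediate. The first two derivatives of $\psi_i$ and $\tau_i$ are bounded by absolute constants. So each block of $\nabla h^\omega$ is bounded, and $\nabla^2h^\omega$ is block tridiagonal with bounded blocks.

(b) Let $i$ be the first index with $\tau_i<1/2$. Then $\chi_{i-1}=1$. Since $\chi'\ge0$, the $i$-th block of the gradient has the form
\[
v=\hat w_i-\beta(u_i-\tau_i\hat w_i),\qquad\beta\ge16/\psi_i .
\]
If $\tau_i\le-1/2$, then $-\langle v,u_i\rangle=-\tau_i+\beta(1-\tau_i^2)\ge1/2$. If $|\tau_i|<1/2$ and $\beta\ge4$, then $\|v\|\ge\beta/2-1\ge1$. If $|\tau_i|<1/2$ and $\beta<4$, then $\psi_i>4$ and
\[
\langle v,\hat w_i\rangle=1-\psi_i^{-2}-\beta\tau_i\psi_i^{-2}\ge13/16 .
\]

(c) Put $\Theta_0=0$ and $\Theta_{n+1}=1$. The numbers $\pi_i=\chi_{i-1}\Theta_i=\Theta_i-\Theta_{i-1}$, for $1\le i\le n+1$, are nonnegative and sum to one. Thus $|q|\le32$.

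The derivatives $\partial\pi_i/\partial\chi_l$ with $i\le l$ are nonpositive and sum to $-\Theta_{l+1}$. The one with $i=l+1$ equals $\Theta_{l+1}$, and the others vanish. Hence
\[
|\partial q/\partial\tau_l|\le16\pi_l+64\chi'(\tau_l)\Theta_{l+1}.
\]
Since $\chi\ge0$, we have $(\chi')^2\le2\chi\sup|\chi''|$. Also $\chi_l\Theta_{l+1}^2\le\pi_{l+1}$. So $\sum_l(\partial q/\partial\tau_l)^2$ is bounded by an absolute constant. The gradients $\nabla\tau_l$ are bounded and lie in different blocks, which proves the claim.

(d) After the replacement, the terms with index above $i+1$ vanish in the link sum and in $q$. Also $\Theta_{i+1}=1$, so the term with index $i+1$ cancels in $h-q$. The last claim holds because $\chi$ vanishes below $1/4$.

(e) At most $16$ coordinates of $\hat w_i$ can be at least $1/4$.
\end{proof}

\subsection{Embedding Many Chains in One Hierarchy}
\textbf{Parameters.}
Let $m$ be the last saturated level, or $m=1$ if there is none. The unsaturated $\ell_j$ decrease by a factor of at least four per level, so $m\ell_m\le S\le3m\ell_m$. Put $A=\max\{1,\ell_m/8\}$. The hypotheses of Theorem~\ref{thm:lower} give
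\begin{equation}\label{eq:A}
1\le A\le\tfrac12\kappa_m\cdots\kappa_M,\qquad A\delta\le\Delta/8,\qquad mA\ge S/24\ge\Delta/24 .
\end{equation}
Set $\mu_j=1/2$ for $j<m$. By~\eqref{eq:A}, we can choose $\mu_m\in[1/\kappa_m,1/2]$ and $\mu_j\in[1/\kappa_j,1]$ for $j>m$ such that $2\mu_m\cdots\mu_M=1/A$. Let
\[
C_1=C_0^2,\qquad\eta=\frac{16C_1\epsilon}{mA},\qquad
n=\Big\lfloor\frac{C_1\Delta}{128\,mA\,\eta^2}\Big\rfloor=\Big\lfloor\frac{mA\Delta}{2^{15}C_1\epsilon^2}\Big\rfloor .
\]
For small enough $\epsilon_0$, we have $\eta\le1/5$, $n\ge2$ and $n=\Omega(\Delta S/\epsilon^2)$.

For each $j\le m$, draw independent uniform basis vectors $u_{j,1},\dots,u_{j,n}$. Use them to define
\[
h_j(w)=\frac{\eta^2}{C_1}h(w/\eta),
\]
and define $h_j^\omega$ and $q_j$ by the same scaling. Lemma~\ref{lem:chain} and~\eqref{eq:A} give
\begin{equation}\label{eq:scaled}
h_j\ge-\frac{\Delta}{4mA},\qquad\|\nabla h_j^\omega\|\le1,\qquad\|\nabla^2h_j^\omega\|\le1,\qquad|q_j|\le\eta,\qquad\|\nabla q_j\|\le\eta .
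\end{equation}

\medskip\noindent\textbf{The hierarchy.}
The decision $x$ has $m$ blocks, one for each chain. For $j\le m$, write
\[
y_{j-1}=(w^j,w^{>j},s_{j-1}),\qquad y_j=(w',s_j).
\]
Here $w^j$ is the block of chain $j$, the vectors $w^{>j}$ and $w'$ hold the blocks of chains $j+1,\dots,m$, and the $s_j$ are scalars. We treat $s_0$ as the constant zero. For $j\ge m$ we have $y_j=s_j$. Define
\[
g_j=\begin{cases}
\frac18\|w'\|^2-\frac12\langle w',w^{>j}\rangle+\frac{\mu_j}2s_j^2-\frac12s_j\big(s_{j-1}+h_j(w^j)\big),&j\le m,\\[3pt]
\frac{\mu_j}2s_j^2-s_js_{j-1},&j>m.
\end{cases}
\]
So level $j\le m$ adds $h_j$ to a running sum and doubles the unused blocks. Levels $m,\dots,M$ multiply the sum by $A$. Every agent has the outer objective $f=\phi(s_M)$, where
\[
\phi(0)=0,\qquad\phi'(s)=\min\{1,\max\{0,s+1+\Delta/2\}\}.
\]
Agent $k$ obtains $g_j^k$ by replacing $h_j$ with $h_j^{\omega^k}$, for weights whose average over $k$ is one.

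We check the assumptions. For $j\le m$,
\[
\nabla_2g_j^k=\Big(\tfrac14w'-\tfrac12w^{>j},\ \ \mu_js_j-\tfrac12\big(s_{j-1}+h_j^{\omega^k}(w^j)\big)\Big).
\]
By~\eqref{eq:scaled}, this map and its derivatives are $1$-Lipschitz in each argument. The strong convexity modulus is at least $\min\{1/4,\mu_j\}\ge1/\kappa_j$. The remaining levels and $f$ also satisfy Assumption~\ref{as:reg}. At $z_0=0$ we have $c=0$ and $\|c_j^k\|\le24\eta^2\le1$. Finally, $f(z_0)-\inf f=(\Delta+1)/2\le\Delta$. So Assumption~\ref{as:start} holds.

Say that $z$ \emph{solves chain $j$} if $\tau_n\ge1/2$ for that chain at $w^j/\eta$, where $w^j$ is read from $y_{j-1}$.

\begin{lemma}\label{lem:solve}
Every $(\epsilon,\delta)$-stationary point solves at least $m/2$ chains.
\end{lemma}
\begin{proof}
Let $\beta_j$ be the scalar component of $c_j(z)$. Solving the recursion for $s_j$ gives
\[
s_M=A\sum_{j\le m}\big(h_j(w^j)+2\beta_j\big)+\sum_{j>m}\frac{\beta_j}{\mu_j\cdots\mu_M}\ge-\frac\Delta4-2A\delta\ge-\frac\Delta2 .
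\]
Hence $\phi'(s_M)=1$.

Let $\gamma_j=\|\nabla h_j(w^j)\|$ and $\Gamma=\sum_{j\le m}\gamma_j$. Choose unit vectors $v_j$ with $\langle\nabla h_j(w^j),v_j\rangle=\gamma_j$. Let $d$ be the solution of $J(z)d=0$ whose $x$-component has blocks $2^{1-j}v_j$.

Unused blocks double at each level, so block $j$ equals $v_j$ when it reaches $y_{j-1}$. At any level, the squared norms of the blocks sum to at most $\sum_{i\ge0}4^{-i}=4/3$. The scalar components of $d$ are nonnegative and nondecreasing, and the last one equals $A\Gamma$. Thus $\langle\nabla f,d\rangle=A\Gamma$ and $\|d\|_\infty\le2+A\Gamma$.

Now~\eqref{eq:tangent} gives $A\Gamma\le\epsilon(2+A\Gamma)$, so $\Gamma\le4\epsilon/A$. By Lemma~\ref{lem:chain}(b), an unsolved chain has $\gamma_j\ge\eta/(2C_1)=8\epsilon/(mA)$. So at most $m/2$ chains are unsolved.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textbf{(a) Samples.}
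Give every agent unit weights, and let $p=\eta^2/(\eta^2+\sigma^2)$. A call draws independent Bernoulli$(p)$ coins $\xi_1,\dots,\xi_m$. It returns the derivatives of the sample functions obtained by replacing $h_j$ with
\[
h_j+(\xi_j/p-1)q_j .
\]
These estimates are unbiased. By~\eqref{eq:scaled}, their variances are at most $\eta^2(1-p)/p=\sigma^2$.

We may let all agents share their information and make their calls in sequence. Let $i_j$ be the number of ones drawn so far for chain $j$, capped at $n$. Call $u_{j,l}$ \emph{hidden} while $l>i_j$.

Consider an auxiliary run in which each call is answered after the replacement of Lemma~\ref{lem:chain}(d), using the value of $i_j$ before the call. When $\xi_j=0$ the sample function is $h_j-q_j$. So, in either case, the answer involves no vector that is still hidden after the call. Given the coins and the random seed, each query and the output are therefore independent of the vectors hidden at that time.

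By Lemma~\ref{lem:chain}(e), the probability that some query or the output has $\tau_l\ge1/4$ for a hidden vector is at most $16mn(N+1)/\mathsf d$. Choose $\mathsf d$ so that this is at most $1/8$. Outside this event, induction over the calls shows that the real and auxiliary runs coincide. The output can then solve chain $j$ only if $i_j=n$.

By Lemma~\ref{lem:solve}, success outside this event requires at least $mn/2$ ones among at most $mN$ coins. By Markov's inequality, the success probability, averaged over the instances, is at most $1/8+2Np/n$. It is at least $1/2$ by hypothesis. Hence
\[
N\ge\frac{3n}{16p}\ge\frac{3n\sigma^2}{16\eta^2}=\Omega\Big(\frac{\sigma^2\Delta S^3}{\epsilon^4}\Big).
\]

\medskip\noindent\textbf{(b) Rounds.}
Use exact oracles. Let $\cK_0$ and $\cK_1$ be the two sets of agents, and read their indices modulo two. Give link $i$ of every chain the weight $K/|\cK_i|\le4$ at the agents of $\cK_i$, and weight zero elsewhere.

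Let \emph{phase $i$} be the period in which the number of completed rounds lies in $[(i-1)D,\,iD)$. Suppose the algorithm uses fewer than $(n-1)D$ rounds, so that it stops by phase $n-1$. In an auxiliary run, answer the calls of phase $i$ after deleting all links with index above $i$. This run has two properties in phase $i$.
\begin{itemize}
\item No agent's state depends on a vector $u_{j,l}$ with $l>i$.
\item No state in $\cK_{i+1}$ depends on $u_{j,i}$. This vector first enters the answers in phase $i$, and only at agents of $\cK_i$. Fewer than $D$ rounds have passed since the phase began.
\end{itemize}
Apply Lemma~\ref{lem:chain}(e) and a union bound over agents, phases, calls and vectors. The number of events does not depend on $\mathsf d$. So, for large $\mathsf d$, the following statements hold together for all chains with probability at least $7/8$. Every query in phase $i$ has $\tau_l<1/4$ for $l>i$. Every query from $\cK_{i+1}$ in phase $i$ has $\tau_i<1/4$. The output has $\tau_n<1/4$.

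The first statement makes all links above $i+1$ vanish near the query. The second makes link $i+1$ vanish at the only agents that hold it. So the real and auxiliary runs coincide, and the output solves no chain. By Lemma~\ref{lem:solve}, the average success probability is at most $1/8$, a contradiction. Thus at least $(n-1)D=\Omega(D\Delta S/\epsilon^2)$ rounds are needed.\qed

\subsection{Proof of Corollary~\ref{cor:exp}}
(a) For $\delta=0$ no level is saturated, so $S\ge\kappa_1\cdots\kappa_M$ and $m=1$. If $\|\nabla F(x)\|\le\epsilon$, then $z^\star(x)$ is $(\epsilon,0)$-stationary and solves chain $1$. This property depends only on $w^1=x$. Both arguments above therefore apply to algorithms that output only $x$.

(b) It suffices to treat $\Delta=1$. Use one chain $h_1$, scaled with
\[
\eta=4C_1\epsilon\,2^{1-M},\qquad n=\lfloor C_1/(128\eta^2)\rfloor=\Omega(4^M/\epsilon^2).
\]
Then $h_1\ge-1/4$, and its gradient and Hessian have norm at most one. Give all agents the same functions: $f$ as above, and
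\[
g_j=\tfrac18\|y_j\|^2-\tfrac12\langle y_j,y_{j-1}\rangle\quad(j<M),\qquad g_M=\tfrac14s_M^2-\tfrac12s_Mh_1(y_{M-1}).
\]
The assumptions hold as before. If $z=z_b^\star(x)$ with $\|b\|_1\le1/8$, then $s_M\ge-1/2$, and so
\[
\|\nabla F_{b,0}(x)\|=2^{M-1}\|\nabla h_1(y_{M-1})\| .
\]
By Lemma~\ref{lem:chain}(b), this is at least $2\epsilon$ unless $\tau_n\ge1/2$ at $y_{M-1}/\eta$. The argument for Theorem~\ref{thm:lower}(a), with one chain and $p=1$, gives $N\ge3n/16$.\qed

\end{document}
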